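\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tk}{\mathcal{T}_{(k)}}
\newcommand{\dist}{\mathrm{d}_p}
\newcommand{\const}{\mathrm{const}}

\title{Equilibrium Tracking in Non-Stationary Multi-Agent Systems:\\ A Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the main theorem of Crippa, Gur and Light (2025): in a time-varying game, play tracks the evolving set of coarse correlated equilibria whenever the players' regrets over the stationary phases, truncated at zero, have a sub-linear sum. The original proof imports the theory of sharp Lipschitz constants for perturbed linear programs. We give a self-contained proof of half a page. Once regret is treated as an extra coordinate, all approximate equilibria form a single polytope, and the required inequality is convex and holds trivially at its vertices. The proof retains the linear bound on the tracking error, identifies the best constant relating regret to distance, and covers families of games that the original hypothesis excludes. We also give a short proof of the companion theorem for repeated games, without its assumption of rational payoffs.
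\end{abstract}

\section{Introduction}

\subsection{Motivation}

Pricing and bidding algorithms compete in markets whose conditions change. A learning algorithm comes with a guarantee about payoffs, whereas a platform that wishes to predict the market needs a guarantee about what is played. \citet{CGL}, henceforth CGL, connect the two through the \emph{tracking error}, the cumulative distance between the distribution of play and the coarse correlated equilibria of the current stage game. Their main result (Theorem~4) states that this error is sub-linear if each player's regrets over the stationary phases, truncated at zero, have a sub-linear sum.

Average regret $\epsilon$ makes the distribution of play an $\epsilon$-equilibrium by definition. The content of the theorem is therefore the passage from a small violation of the equilibrium inequalities to a small distance from the equilibrium set. In this paper we show that this passage requires only convexity.

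\subsection{Limitation of perturbation bounds in equilibrium tracking}

CGL view the $\epsilon$-equilibria as the feasible set of a perturbed linear program and apply two theorems of \citet{Li}. This yields a constant $\const(\Gamma)$, defined through pseudo-inverses of submatrices of the constraint matrix. Their theorem is stated for stage games drawn from a finite set, and their appendix (Remark~1) relaxes this to boundedness of $\const(\Gamma)$.

Li's theorems control every perturbation of the right-hand side, while tracking involves just one, in which all incentive constraints are relaxed by the same amount. The extra generality has a cost even in very simple games.

\begin{example}[A uniformly dominant action]\label{ex}
For $\theta\in(0,1]$, let $\Gamma_\theta$ be the symmetric two-player game with actions $\{1,2\}$ in which action $2$ always pays $0$, while action $1$ pays $1$ against action $1$ and $1+\theta$ against action $2$. Action $1$ is dominant by a margin of at least one, so low regret should force play toward $(1,1)$ uniformly in $\theta$. Yet $\const(\Gamma_\theta)\geq 1/\theta$, so the original hypothesis fails for this family (see \S\ref{sec:revisit}).
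\end{example}

\subsection{Main contributions}

\textbf{An elementary proof.} We let $\epsilon$ be a variable and consider the polytope of all pairs $(q,\epsilon)$ such that $q$ is an $\epsilon$-equilibrium. Its vertices with $\epsilon=0$ are exact equilibria, and it has finitely many others. Hence distance is at most a constant times $\epsilon$ at the vertices, and by convexity everywhere. The complete argument is Appendix~\ref{app:main}. It invokes no error bound, duality or separation theorem, and it proves the one fact about polytopes that it uses.

\medskip\noindent
\textbf{Strength of the result.} Theorem~\ref{thm:main} gives the conclusion of CGL for every $p$-norm, under both versions of their assumption, together with their finite-horizon bound. Our constant is never larger than theirs, and it is at most $4$ throughout Example~\ref{ex}.

\medskip\noindent
\textbf{Repeated games.} As a separate result, Theorem~\ref{thm:rep} shows that every coarse correlated equilibrium of a fixed game is the limit of dynamic benchmark consistent play. This contains Proposition~1 and Theorem~1 of CGL.

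\section{Literature Review}

\textbf{Error bounds.} That the distance to a polyhedron is at most a constant times the violation of its constraints is a theorem of \citet{Hoffman}. Sharp constants are studied by \citet{Li}, \citet{GHR} and \citet{PVZ}. Quoting one of these results in place of Li's would only relocate the difficulty, and their usual proofs pass through Farkas' lemma or convex duality. Decomposing a point into optimal and suboptimal vertices is also a known device in linear programming. The closest instance we know is \citet[Theorem~1 and Corollary~1]{Weed}, who uses it to bound the distance to the optimal face. We claim neither the error bound nor this device as new. Our contribution is to apply the device to the polytope of distribution--regret pairs, where it replaces the perturbation theory and gives the exact constant.

\medskip\noindent
\textbf{Learning in games.} In a fixed game, convergence of no-regret play to the equilibrium set is classically deduced by compactness (e.g., \citealt{HMC}), which gives no rate. For the tracking theorem we know of no proof other than that of CGL. Policies that follow a target equilibrium and fall back on a no-regret algorithm appear in \citet{MP}, \citet[Lemma~B.11]{Arora} and CGL. Theorem~\ref{thm:rep} uses the same plan, with a different test and with restarts.

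\medskip\noindent
\textbf{Single-agent learning.} The Exp3S policy, its analysis, and the importance-weighted estimates used below are from \citet{Auer}. The restarting argument follows \citet{BGZ} and CGL.

\section{Model}

\subsection{Primitives and notations}

We use the model of CGL. Each player $i\in\{1,\dots,N\}$ has a finite set $A^i$ of $K^i$ actions, and $A=\prod_i A^i$. A stage game $\Gamma=(u^i)_i$ consists of payoff functions $u^i:A\to[-M,M]$. For each horizon $T$ we are given stage games $\G_T=(\Gamma_1,\dots,\Gamma_T)$, and $\G=(\G_T)_{T\geq1}$. The \emph{batches} $\mathcal{T}_{(1)},\dots,\mathcal{T}_{(V_T+1)}$ are the maximal intervals on which the stage game is constant, and $\Gamma_{(k)}$ is the game played in $\Tk$.

In every period the players draw their actions independently. A policy $\pi^i$ selects player $i$'s mixed action as a function of $T$ and of her own past actions and payoffs. A profile $\pi$ generates outcomes $a_1,\dots,a_T$, and its distribution of play in batch $k$ is
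\[
\bar\delta^\pi_{(k)}:=\E^\pi\Big[\frac{1}{|\Tk|}\sum_{t\in\Tk}\delta_{a_t}\Big]\in\Delta(A).
\]
We write $\bar\delta^\pi_T$ for the same average over the whole horizon. Throughout, $p\in[1,\infty]$ is fixed, $\dist$ is the distance in the $p$-norm, and $[z]_+=\max\{z,0\}$.

\subsection{Dynamic benchmark consistency}

Given a sequence $C=(C_T)$, a policy is \emph{dynamic benchmark consistent}, or DB($C$)-consistent, if for some non-negative $g(T)=o(T)$,
\[
\E\sum_{t=1}^T\big(u^i_t(x_t,a_t^{-i})-u^i_t(a_t)\big)\leq g(T)
\]
for all sequences $(x_t)$ in $A^i$ with at most $C_T$ changes and all history-dependent, possibly correlated, strategies of the opponents. The case $C\equiv0$ is \emph{Hannan consistency}. The regret of player $i$ over an interval $I$ is
\[
R^i(I):=\max_{x\in A^i}\E\sum_{t\in I}\big(u^i_t(x,a_t^{-i})-u^i_t(a_t)\big).
\]

\subsection{Equilibria and tracking error}

For a stage game $\Gamma$, define $\ell^{i,x}\in\mathbb{R}^A$ by $\ell^{i,x}(a)=u^i(x,a^{-i})-u^i(a)$. The set of coarse correlated equilibria, or Hannan set, is
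\[
\Hs(\Gamma):=\{q\in\Delta(A):\ \ell^{i,x}\cdot q\leq0\text{ for all }i\text{ and }x\in A^i\}.
\]
It is convex and compact, and it is non-empty because it contains the Nash equilibria. The tracking error is
\[
err_p(\G_T,\pi,\Hs):=\sum_{k=1}^{V_T+1}|\Tk|\,\dist\big(\bar\delta^\pi_{(k)},\Hs(\Gamma_{(k)})\big).
\]

\section{Joint distributions of play and their tracking error}\label{sec:results}

\subsection{Time-varying games}\label{sec:tv}

We collect the approximate equilibria of $\Gamma$ in the polytope
\[
P(\Gamma):=\{(q,\epsilon)\in\Delta(A)\times[0,2M]:\ \ell^{i,x}\cdot q\leq\epsilon\text{ for all }i\text{ and }x\in A^i\},
\]
and set
\[
\kappa(\Gamma):=\max\Big\{\frac{\dist(v,\Hs(\Gamma))}{s}:\ (v,s)\text{ is a vertex of }P(\Gamma)\text{ with }s>0\Big\}.
\]

\begin{theorem}[Tracking coarse correlated equilibria]\label{thm:main}
For every horizon $T$, sequence of games $\G_T$ and profile of policies $\pi$,
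\begin{equation}\label{eq:main}
err_p(\G_T,\pi,\Hs)\leq\sum_{k=1}^{V_T+1}\kappa(\Gamma_{(k)})\max_i\,[R^i(\Tk)]_+ .
\end{equation}
In particular, suppose that $\kappa$ is bounded over the stage games in $\G$, as it is when they come from a finite set. If
\begin{equation}\label{eq:clip}
\sum_{k=1}^{V_T+1}[R^i(\Tk)]_+=o(T)\qquad\text{for every player }i,
\end{equation}
then $err_p(\G_T,\pi,\Hs)=o(T)$.\footnote{Condition \eqref{eq:clip} is that of CGL, with the truncation applied after the expectation. Truncating inside the expectation gives a stronger hypothesis, so that reading is covered too.}
\end{theorem}

\noindent\textbf{Main ideas of the proof.} The function $(q,\epsilon)\mapsto\dist(q,\Hs(\Gamma))-\kappa(\Gamma)\epsilon$ is convex, and it is non-positive at every vertex of $P(\Gamma)$. Therefore
\begin{equation}\label{eq:eb}
\dist(q,\Hs(\Gamma))\leq\kappa(\Gamma)\,\epsilon\qquad\text{for all }(q,\epsilon)\in P(\Gamma).
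\end{equation}
Each batch supplies a point of its polytope, and summing over batches gives \eqref{eq:main}. The full proof is in Appendix~\ref{app:main}.\hfill$\blacksquare$

\medskip
Some restriction on the stage games is unavoidable. If the payoffs in Example~\ref{ex} are divided by $T$ at horizon $T$, the Hannan set does not change, but every profile satisfies \eqref{eq:clip}, including the one that always plays $(2,2)$.

CGL also assume that $V_T=o(T)$. This is needed only to find policies that satisfy \eqref{eq:clip}. They exhibit the following two classes, and for completeness Appendix~\ref{app:pol} gives the standard verification.

\begin{proposition}[Policies with sub-linear truncated regret]\label{prop:pol}
Let $V_T=o(T)$. Whatever her opponents do, player $i$ satisfies \eqref{eq:clip} if she uses either of the following:
\begin{enumerate}
\item[(i)] a policy that is Hannan consistent for all payoff functions, restarted every $L_T$ periods, where $L_T\to\infty$ and $L_T=o(T/(V_T+1))$;
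\item[(ii)] Exp3S, on payoffs rescaled to $[0,1]$, with $\gamma_T=o(1)$, $\alpha_T/\gamma_T=o(1)$ and $\ln(K^i/\alpha_T)/\gamma_T=o(T/(V_T+1))$.
\end{enumerate}
\end{proposition}

\subsection{Repeated games}\label{sec:rep}

When the stage game is fixed, Theorem~\ref{thm:main} shows that the play of every DB($C$)-consistent profile approaches $\Hs(\Gamma)$. The next result shows that no smaller closed set has this property.

\begin{theorem}[Every coarse correlated equilibrium is a limit of play]\label{thm:rep}
Let $\Gamma$ be played in every period, and let $C_T=o(T)$. For each $q\in\Hs(\Gamma)$ there is a profile $\pi$ of DB($C$)-consistent policies such that $\bar\delta^\pi_T\to q$.
\end{theorem}

\noindent\textbf{Main ideas of the proof.} Simultaneous restarts turn Hannan consistency into DB($C$)-consistency and preserve the limit of play, so it suffices to treat $C\equiv0$. In that case each player follows a schedule with frequencies $q$, explores occasionally, and abandons the schedule if her estimated regret becomes large. The full proof is in Appendix~\ref{app:rep}.\hfill$\blacksquare$

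\medskip
This gives Theorem~1 of CGL for arbitrary real payoffs, which need not reveal the opponents' actions. Since every limit point of consistent play lies in $\Hs(\Gamma)$, it also gives their Proposition~1 with no approximation error.

\subsection{Revisiting Example \ref{ex}}\label{sec:revisit}

Inequality \eqref{eq:eb} is an equality at some vertex with $s>0$, so $\kappa(\Gamma)$ is the smallest constant for which it holds. A bound on any other valid constant, such as $\const(\Gamma)$, therefore implies the hypothesis of Theorem~\ref{thm:main}. So that even this comparison does not rest on the results of CGL or Li, Appendix~\ref{app:const} checks it directly from the formula for $\const(\Gamma)$.

\begin{proposition}[Comparison of constants]\label{prop:const}
Every stage game satisfies $\kappa(\Gamma)\leq\const(\Gamma)$. In Example~\ref{ex}, $\kappa(\Gamma_\theta)\leq4$ and $\const(\Gamma_\theta)\geq1/\theta$.
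\end{proposition}

\noindent Thus the hypothesis of Theorem~\ref{thm:main} is strictly weaker than the most general one in CGL.

\section{Concluding remarks}

\textbf{Summary and implications.} The tracking theorem follows from checking one convex inequality at finitely many points. The argument uses only that the equilibrium set is non-empty and is cut out of the simplex by finitely many linear inequalities. Replacing the vectors $\ell^{i,x}$ by $a\mapsto\mathbf{1}(a^i=x)(u^i(y,a^{-i})-u^i(a))$, for $x,y\in A^i$, it therefore proves \eqref{eq:main} for correlated equilibria and internal regret. This is the bound behind Theorem~6 of CGL.

\medskip\noindent
\textbf{Future research directions.} It would be useful to bound $\kappa$ in terms of the primitives of pricing games and auctions. With convex action sets, $P(\Gamma)$ is no longer a polytope, and a rate would require a different argument.

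\appendix
\section*{Appendix}

\section{Proofs of \S\ref{sec:tv}}

\subsection{The tracking theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a stage game and write $P$, $\Hs$ and $\kappa$ for its polytope, Hannan set and constant.

\smallskip\noindent
\textbf{Part I: Vertices.} We recall why $P$ is the convex hull of finitely many vertices. A point of $P$ is a vertex if it is the only solution of the constraints that are tight at it, read as equations. There are finitely many sets of constraints, hence finitely many vertices. Through any other point of $P$ passes a line along which its tight constraints stay tight. This line meets the compact set $P$ in a segment that has the point in its interior, and each endpoint has fewer slack constraints. By induction on the number of slack constraints, every point of $P$ is a convex combination of vertices.

\smallskip\noindent
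\textbf{Part II: Convexity.} Every vertex $(v,s)$ satisfies $\dist(v,\Hs)\leq\kappa s$. For $s>0$ this is the definition of $\kappa$, and for $s=0$ we have $v\in\Hs$. Write $(q,\epsilon)\in P$ as a convex combination $\sum_j\lambda_j(v_j,s_j)$ of vertices. The distance to a convex set is a convex function, so
\[
\dist(q,\Hs)\leq\sum_j\lambda_j\,\dist(v_j,\Hs)\leq\kappa\sum_j\lambda_js_j=\kappa\epsilon .
\]
This proves \eqref{eq:eb}.

\smallskip\noindent
\textbf{Part III: Summation.} By linearity of expectation, $R^i(\Tk)=|\Tk|\max_x\ell^{i,x}\cdot\bar\delta^\pi_{(k)}$, where the vectors $\ell^{i,x}$ are those of $\Gamma_{(k)}$. Hence
\[
\Big(\bar\delta^\pi_{(k)},\ \frac{\max_i[R^i(\Tk)]_+}{|\Tk|}\Big)\in P(\Gamma_{(k)}).
\]
Apply \eqref{eq:eb} to this point, multiply by $|\Tk|$ and sum over $k$ to obtain \eqref{eq:main}. Bounding the maximum over players by the sum over players gives the last assertion.
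\end{proof}

\subsection{The two classes of policies}\label{app:pol}

\begin{proof}[Proof of Proposition \ref{prop:pol}]
We drop the subscript $T$ from the parameters.

\smallskip\noindent
\textbf{Restarted policy.} Let $g(L)=o(L)$ be a non-negative bound on the regret of the underlying policy at horizon $L$. (One $g$ serves all payoff sequences, since a nearly worst sequence can be chosen separately for each horizon.) An interval $I$ consists of at most $|I|/L$ complete blocks and at most $2L$ other periods. Conditionally on the past, the expected regret to a fixed action in a complete block is at most $g(L)$. Hence
\begin{equation}\label{eq:restart}
[R^i(I)]_+\leq|I|\,\frac{g(L)}{L}+4ML .
\end{equation}
The sum over the batches is at most $Tg(L)/L+4ML(V_T+1)=o(T)$.

\smallskip\noindent
\textbf{Exp3S.} We follow \citet[proof of Theorem~8.1]{Auer}. Take $T$ so large that $\gamma,\alpha<1$. Let $\eta=\gamma/K^i$, and let $r_t(x)\in[0,1]$ be the rescaled payoff of $x$ against $a_t^{-i}$. Starting from $w_1\equiv1$, and with $W_t=\sum_xw_t(x)$, the policy plays $x$ with probability $\rho_t(x)=(1-\gamma)w_t(x)/W_t+\eta$ and updates
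\[
\hat r_t(x)=\frac{\mathbf{1}(a^i_t=x)\,r_t(x)}{\rho_t(x)},\qquad
w_{t+1}(x)=w_t(x)e^{\eta\hat r_t(x)}+\frac{e\alpha}{K^i}W_t .
\]
We have $\eta\hat r_t\leq1$, $w_t/W_t\leq\rho_t/(1-\gamma)$, and $e^z\leq1+z+z^2$ on $[0,1]$. Therefore
\[
\ln\frac{W_{t+1}}{W_t}\leq e\alpha+\frac{\eta}{1-\gamma}\Big(r_t(a^i_t)+\eta\sum_x\hat r_t(x)\Big).
\]
For $I=\{s,\dots,s'\}$ and any $x$, the bounds $w_{s+1}(x)\geq e\alpha W_s/K^i$ and $\eta\hat r_s(x)\leq1$ give
\[
\ln\frac{W_{s'+1}}{W_s}\geq\ln\frac{w_{s'+1}(x)}{W_s}\geq\ln\frac{\alpha}{K^i}+\eta\sum_{t\in I}\hat r_t(x).
\]
Combine the last two displays, take expectations using $\E\hat r_t(x)=\E r_t(x)\leq1$, and multiply by $(1-\gamma)/\eta$. This yields
\[
\frac{[R^i(I)]_+}{2M}\leq\Big(2\gamma+\frac{eK^i\alpha}{\gamma}\Big)|I|+\frac{K^i\ln(K^i/\alpha)}{\gamma},
\]
and the sum over the $V_T+1$ batches is $o(T)$.
\end{proof}

\section{Proofs of \S\ref{sec:rep}}\label{app:rep}

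\begin{proof}[Proof of Theorem \ref{thm:rep}]
We first construct Hannan consistent policies, writing $L$ for their horizon. Implied constants depend only on $N$, $A$ and $M$.

\smallskip\noindent
\textbf{Part I: Policy design.} Choose outcomes $c_1,c_2,\dots$ greedily: with $n_t=\sum_{s\leq t}\delta_{c_s}$, let $c_t$ maximize $tq(a)-n_{t-1}(a)$ over $a\in A$. These numbers sum to one, so the maximum is positive, and by induction every coordinate of $n_t-tq$ is less than one. The coordinates of $n_t-tq$ sum to zero, so $n_t=tq+O(1)$.

In period $t$, player $i$ plays $c^i_t$ with probability $1-L^{-1/4}$ and a uniformly random action otherwise. Call this distribution $\rho^i_t$. She estimates her regret $D^i_t(x)=\sum_{s\leq t}\ell^{i,x}(a_s)$ by
\[
\hat D^i_t(x)=\sum_{s\leq t}\Big(\frac{\mathbf{1}(a^i_s=x)}{\rho^i_s(x)}-1\Big)u^i(a_s).
\]
Let $\tau^i$ be the first period in which $\max_x\hat D^i_t(x)>L^{7/8}$, or $L$ if there is none. After $\tau^i$ she runs a fresh Hannan consistent policy, such as Exp3S, for the remaining periods.

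\smallskip\noindent
\textbf{Part II: Analysis.} Against any opponents, $\hat D^i_t(x)-D^i_t(x)$, stopped at $\tau^i$, is a martingale with increments $O(L^{1/4})$. Martingale increments are orthogonal, so every stopping time $\tau\leq\tau^i$ satisfies
\begin{equation}\label{eq:mart}
\E\big|\hat D^i_\tau(x)-D^i_\tau(x)\big|=O(L^{3/4}).
\end{equation}
Since $\hat D^i_{\tau^i}(x)\leq L^{7/8}+O(L^{1/4})$, the expected regret up to $\tau^i$ is at most $O(L^{7/8})$. The remaining periods add at most $o(L)$, so the policy is Hannan consistent.

Now let all players use these policies, and put $\tau=\min_i\tau^i$. The number $B$ of periods $t\leq\tau$ with $a_t\neq c_t$ has mean at most $NL^{3/4}$. Because $q\in\Hs(\Gamma)$,
\[
D^i_\tau(x)\leq\ell^{i,x}\cdot n_\tau+4MB\leq O(1)+4MB .
\]
By \eqref{eq:mart}, $\E\sum_{i,x}[\hat D^i_\tau(x)]_+=O(L^{3/4})$. The sum exceeds $L^{7/8}$ when $\tau<L$, so Markov's inequality gives $\mathbb{P}(\tau<L)=O(L^{-1/8})$. Thus the expected number of periods with $a_t\neq c_t$ is $O(L^{7/8})$, and the distribution of play $q_L$ at horizon $L$ tends to $q$.

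\smallskip\noindent
\textbf{Part III: Restarting.} At horizon $T$, all players restart these policies every $L=\lceil\sqrt{T/(C_T+1)}\,\rceil$ periods. Then $L\to\infty$ and $L(C_T+1)=o(T)$. A benchmark sequence splits the horizon into at most $C_T+1$ intervals on which it is constant. Summing \eqref{eq:restart} over them, with $g$ the regret bound from Part~II, proves DB($C$)-consistency. Every complete block has distribution of play $q_L$, and fewer than $L=o(T)$ periods lie outside complete blocks. Hence $\bar\delta^\pi_T\to q$.
\end{proof}

\section{Proofs of \S\ref{sec:revisit}}\label{app:const}

This appendix serves only to compare $\kappa$ with the constant of CGL, whose definition we recall. Let $K=\sum_iK^i$, and let $Q$ be the matrix whose rows are the $K$ vectors $\ell^{i,x}$ and the negatives $-e_a$ of the unit vectors of $\mathbb{R}^A$. A \emph{basis} is a set $J$ of $|A|-1$ rows such that the matrix $B_J$, formed by $Q_J$ and the row $\mathbf{1}^\top$, is invertible. With the cone $S_J=\{y:Q_Jy\leq0,\ \mathbf{1}^\top y=0\}$,
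\[
\const(\Gamma)=K^{1/p}\,\max_J\,\max_{\|w\|_p=1}\dist\big(B_J^{-1}w,S_J\big).
\]
(CGL pad $B_J$ with zero rows and take a pseudo-inverse, which gives the same number.)

\begin{proof}[Proof of Proposition \ref{prop:const}]
Let $(q,\epsilon)\in P(\Gamma)$ with $d=\dist(q,\Hs(\Gamma))>0$. Separating $\Hs(\Gamma)$ from the open ball of radius $d$ around $q$ gives a vector $c$ of dual norm one with $c\cdot(q-h)\geq d$ for all $h\in\Hs(\Gamma)$. The linear program that maximizes $c\cdot h$ over $\Hs(\Gamma)$ has an optimal basis. That is, there are $h\in\Hs(\Gamma)$, a basis $J$, $\lambda\geq0$ and $\mu\in\mathbb{R}$ with $Q_Jh=0$ and $c=Q_J^\top\lambda+\mu\mathbf{1}$.

Put $w=([Q_Jq]_+,0)$ and $z=B_J^{-1}w$. Then $\|w\|_p\leq K^{1/p}\epsilon$. Every $y\in S_J$ has $c\cdot y\leq0$, so
\[
d\leq c\cdot(q-h)=\lambda^\top Q_Jq\leq\lambda^\top[Q_Jq]_+=c\cdot z\leq c\cdot(z-y)\leq\|z-y\|_p .
\]
As $S_J$ is a cone, $d\leq\dist(z,S_J)\leq\const(\Gamma)\,\epsilon$. Taking $(q,\epsilon)$ to be a vertex gives $\kappa(\Gamma)\leq\const(\Gamma)$.

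In Example~\ref{ex}, let $(q,\epsilon)\in P(\Gamma_\theta)$. The constraint for deviating to action $1$ shows that each player uses action $2$ with probability at most $\epsilon$. Hence $\Hs(\Gamma_\theta)=\{\delta_{(1,1)}\}$ and $\|q-\delta_{(1,1)}\|_p\leq2(1-q(1,1))\leq4\epsilon$, so $\kappa(\Gamma_\theta)\leq4$.

Finally, order the four outcomes lexicographically and take the basis $J$ with rows $\ell^{1,2}=(-1,-1-\theta,0,0)$, $-e_3$ and $-e_4$. Then $B_J^{-1}(1,0,0,0)=(1/\theta,-1/\theta,0,0)$, whereas every $y\in S_J$ satisfies $\theta y_2\geq-(y_1+y_2)=y_3+y_4\geq0$. Comparing second coordinates gives $\const(\Gamma_\theta)\geq1/\theta$.
\end{proof}

\end{document}
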